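# SHARP SELECTIVE-RISK ENVELOPES OF EVERY ORDER UNDER COVARIATE SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective predictor calibrated on one input population is often deployed on another. For density ratios in $[1/\Gamma,\Gamma]$, a recent formula gives the exact worst-case selective risk when the shift can reweight errors directly. Under covariate shift, that formula can be too large by a factor approaching $\Gamma^2$. We show that it is the first member of a sequence of sharp envelopes $\Psi^{(1)}\ge\Psi^{(2)}\ge\cdots$ converging to the true covariate-shift risk. For binary loss, we evaluate every member by a quadrature rule and the second in closed form. These envelopes are exactly what i.i.d. calibration data can certify without structural assumptions. Given $n$ examples from $M$ equally likely inputs, with $M^{1-1/m}\ll n\ll M^{1-1/(m+1)}$, a distribution-free certificate reaches $\Psi^{(m)}$ and no valid certificate does better. Under a regularity condition, we also find the optimal power at each step $m\ge2$, including its constant. If the input distribution is unknown and inputs can only be compared for equality, the second step disappears while every other step remains.

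## 1 INTRODUCTION

A selective predictor answers some inputs and declines the rest (Chow, 1970; Geifman & El-Yaniv, 2017). It is judged by its coverage $p$, the fraction it answers, and by its error rate $q$ on that fraction. Anonymous (2026, Theorem 1) determined how far this error rate can rise when the joint density ratio between deployment and source lies in $[1/\Gamma,\Gamma]$. The worst case is

$$\Psi_\Gamma(p,q)=\frac{U(pq)}{U(pq)+L(p(1-q))},\tag{1}$$

where $U(t)=\min\{\Gamma t,\,1-(1-t)/\Gamma\}$ and $L(t)=\max\{t/\Gamma,\,1-\Gamma(1-t)\}$. That paper lists as a limitation that Equation (1) may fail to be sharp under covariate shift.

The two kinds of shift differ in what they can reweight. A joint shift can single out wrong answers, whereas a covariate shift can only favor inputs on which wrong answers are more likely. Take $p=1$, $q=0.1$, and $\Gamma=2$, so that Equation (1) gives 0.20. If one input in ten always fails and the others never do, a covariate shift attains 0.20. If every input fails with probability 0.1, no covariate shift changes the risk at all. The pair $(p,q)$ cannot separate these populations, but inputs that recur in the calibration sample can.

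This leads to our question: *what is the smallest selective risk that calibration data can guarantee under bounded covariate shift?* The answer has three parts.

- **Exact envelopes of every order.** We compute the worst-case binary selective risk given the joint law of $m$ outcomes at one input (Theorem 1). Order one recovers Equation (1), and order two also has a closed form (Corollary 1).
- **A certificate that attains them.** One finite-sample procedure is valid for all selectors and budgets simultaneously (Theorem 2). Its limit is the smallest possible, both for known input distributions and for anonymous uniform inputs (Theorem 3).
- **Optimal power.** The quadrature rule also determines the largest probability of certifying a target just above the envelope (Theorem 4).

The new elements are the envelopes, their identification as exact limits of calibration, and the power constant. The proofs build on classical moment theory and on collision counting, as described next.

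## 2 Related Work

**Selective risk control.** The closest work is Anonymous (2026). We adopt its normalized ambiguity set and its reduction to an upper-tail integral, a device also used by Dorn & Guo (2023). Yu & Liu (2026) certify risk and acceptance jointly without shift. Bai & Jin (2026) and Liu et al. (2026) treat covariate shift toward a particular target, using known or estimated weights. Cieślak & Czyżewski (2026) use moment matching to bound the cost of refuting a family of selectors. Our object is the smallest certifiable worst case over all bounded covariate shifts.

**Repeated labels and moment bounds.** Worst-case loss over covariate subpopulations can be estimated from many labels per input (Duchi et al., 2020) or from a fitted conditional risk (Li et al., 2024). Johnson et al. (2024) obtain distribution-free guarantees from pairs of labels, and Singh & Singh (2026) bound pass@$k$ through principal representations. Optimizing over a confidence set of mixing laws goes back to Lord & Cressie (1975); see Ye (2026) for a recent version. Tail bounds under moment constraints have a long history (Hürlimann, 2008; Cornilly et al., 2017; Li et al., 2026), and the two-moment tail bound in Equation (9) is classical. Our all-order tail lemma uses the Markov–Krein method of canonical representations and Hermite interpolation (Karlin & Studden, 1966).

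**Distribution-free inference and collisions.** Barber (2020) showed that noiseless labels cannot be ruled out when inputs never repeat, an idea we use in Proposition 3. Lee & Barber (2021) located the onset of informative regression intervals at $n\asymp\sqrt M$. The link between $m$-fold collisions, $m$ moments, and the exponent $1-1/m$ comes from property testing (Raskhodnikova et al., 2009; Valiant, 2011). Our anonymous certificate borrows from Batu & Canonne (2017) the idea of checking uniformity by comparing collisions of two orders.

## 3 Problem and Scope

Let $(X,O)\sim P$, where the input $X$ lies in a standard Borel space and the outcome $O$ lies in a set $\mathcal O$ of finite size $d$. The outcome records a discretized score and the loss. It determines $\ell(O)\in[0,1]$ and the probability $a(O)\in[0,1]$ of answering. For $\Gamma>1$ and $p=\mathbb E a>0$, the robust selective risk is

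$$R=\sup\left\{\frac{\mathbb E[w(X)a\ell]}{\mathbb E[w(X)a]}:\ 1/\Gamma\le w\le\Gamma,\ \mathbb Ew(X)=1\right\}.\tag{2}$$

We set $R=0$ when $p=0$, and otherwise assume $p>0$.

Let $\theta(x)$ be the probability vector of $O$ given $X=x$. We call the law $\mu$ of $\theta(X)$ the *profile*. Replacing $w$ by $\mathbb E[w\mid\theta(X)]$ leaves the ratio unchanged, so $R=R(\mu)$.

A profile is *noiseless* if the input determines the outcome. The joint model of Anonymous (2026) is the case in which $X$ is the whole labeled example. Write $\mu^\circ$ for the noiseless profile with the same mean as $\mu$. Every weight on $X$ is a weight on $(X,O)$, so $R(\mu)\le R(\mu^\circ)$.

For a word $o=(o_1,\dots,o_m)\in\mathcal O^m$, the probability that $m$ independent outcomes at one random input spell $o$ is

$$c_o(\mu)=\int\theta_{o_1}\cdots\theta_{o_m}\,d\mu(\theta).\tag{3}$$

**Definition 1** (Envelope of order $m$)**.**

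$$\Psi^{(m)}(\mu)=\max\{R(\mu'):\ c_o(\mu')=c_o(\mu)\text{ for all }o\in\mathcal O^m\}.\tag{4}$$

The maximum exists, and the sequence decreases from the joint-shift value $\Psi^{(1)}(\mu)=R(\mu^\circ)$ to the covariate-shift value $R(\mu)$; see Section A.1.

## 4 Exact Risk and the Higher-Order Envelopes

In this section the loss is binary, $a\in\{0,1\}$ is determined by the input, and $O=(a,\ell)$. Let $\nu$ be the law of the error probability $\eta(X)=P(\ell=1\mid X)$ among accepted inputs, with mean $q$ and variance $\sigma^2$. Put $\lambda=\Gamma^2-1$ and $\kappa=1/(\Gamma+1)$. For $u\in[0,1]$, define

$$T_\nu(u)=\sup\Big\{\int x\,\xi(x)\,d\nu:\ 0\le\xi\le1,\ \int\xi\,d\nu=u\Big\},\qquad G_m(u)=\max_{\nu'}T_{\nu'}(u),\tag{5}$$

where $\nu'$ ranges over laws on $[0,1]$ with the same first $m$ moments as $\nu$. The *index* of a measure counts each support point in $(0,1)$ twice and each support point in $\{0,1\}$ once. It may be infinite.

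**Definition 2** (Split rule)**.** A *$u$-split rule* of order $m$ is a law $\sum_i\omega_i\delta_{x_i}$ on $[0,1]$, with increasing nodes and positive weights, such that:

1. it has the same first $m$ moments as $\nu$;
2. its index is at most $m+2$;
3. $\sum_{i>j}\omega_i=u$ for some $j$.

The nodes with $i>j$ are its *upper* nodes, and the others are its *lower* nodes.

**Theorem 1** (Exact binary risk of every order)**.** *For every $m\ge1$,*

$$\Psi^{(m)}=\max_{u\in I_p}r_m(u),\qquad r_m(u)=\frac{q+\lambda G_m(u)}{1+\lambda u},\qquad I_p=\Big[1-\frac{1-\kappa}{p},\ \frac\kappa p\Big]\cap[0,1].\tag{6}$$

*If $\nu$ has index at most $m$, then $G_m=T_\nu$. Otherwise, a $u$-split rule exists for every $u\in(0,1)$, and every such rule gives*

$$G_m(u)=\sum_{i>j}\omega_ix_i.\tag{7}$$

*Proof idea.* The shift puts weight $\Gamma$ on the most error-prone fraction $u$ of accepted inputs, and normalization confines $u$ to $I_p$. Interpolation at the nodes of a split rule yields a polynomial that dominates a hinge function and touches it only at those nodes. The integral of this polynomial is fixed by the moments, so no other law has a heavier tail. Details are in Sections A.2 and A.3.

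**Proposition 1** (Regimes and strictness)**.** *Let $u^*$ maximize $r_m$ on $[0,1]$. Then $\Psi^{(m)}=r_m(\bar u)$, where*

$$\bar u=\begin{cases}u^*,&pu^*\le\kappa,\quad p(1-u^*)\le1-\kappa,\\ \kappa/p,&pu^*>\kappa,\\ 1-(1-\kappa)/p,&p(1-u^*)>1-\kappa.\end{cases}\tag{8}$$

*If $\nu$ is atomless, then $\Psi^{(m)}>R$ for all $m$, so infinitely many steps of the sequence are strict.*

**Corollary 1** (The first two orders)**.** *Let $0<q<1$. For $m=1$, we have $u^*=q$ and $\Psi^{(1)}=\Psi_\Gamma(p,q)$. For $m=2$,*

$$\begin{aligned}G_2(u)&=\min\big\{u,\ q,\ uq+\sigma\sqrt{u(1-u)}\big\},\\ u^*&=\operatorname{median}\Big\{\frac{\sigma^2}{\sigma^2+(1-q)^2},\ \frac1{\Gamma^2+1},\ \frac{q^2}{q^2+\sigma^2}\Big\}.\end{aligned}\tag{9}$$

*In particular, if $\bar u=u^*=1/(\Gamma^2+1)$, then $\Psi^{(2)}=q+\frac\sigma2(\Gamma-\Gamma^{-1})$.*

When $\sigma=0$, the second envelope equals $q$. If also $p\le1-\kappa$ and $q\downarrow0$, then $\Psi^{(1)}/\Psi^{(2)}\to\Gamma^2$. This is the largest possible gain, since $q\le\Psi^{(m)}\le\Gamma^2q$.

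**Extension to graded scores.** Suppose the input determines a score bin $S\in\{1,\dots,K\}$, the outcome is $(S,\ell)$, and bin $s$ is answered with probability $a_s$. Let $\pi_s>0$ be the mass of the bin. Define $q_s$ and $G_{m,s}$ from the law of $\eta$ within it, so that Theorem 1 evaluates each $G_{m,s}$.

**Proposition 2** (Graded selectors)**.** *Maximizing over $u\in[0,1]^K$ with $\sum_s\pi_su_s=\kappa$ gives*

$$\Psi^{(m)}=\max_u\frac{\sum_s\pi_sa_s\big(q_s+\lambda G_{m,s}(u_s)\big)}{\sum_s\pi_sa_s(1+\lambda u_s)}.\tag{10}$$

## 5 Finite-Sample Calibration

We return to general outcomes. The data are $n$ i.i.d. pairs $(X_i,O_i)$, and no input is repeated by design. Fix $\delta\in(0,1)$. A certificate $\widehat R$ is *valid* if $\mathbb P(\widehat R\ge R)\ge1-\delta$ for every population allowed by its setting.

- With a **known marginal**, the certificate may use $P_X$ and the whole sample. It must be valid for every $\theta(\cdot)$.
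- With **anonymous inputs**, it sees only the outcomes and which inputs coincide. It must be valid for every $P$.

Write $f(x)=P(X=x)$ and $F_j=\sum_xf(x)^j$. Set $\delta_j=\delta/(j(j+1))$ and $L_j=\log(2d^j/\delta_j)$. For each order $j\le n$ we construct estimates $\widehat c_o$, $o\in\mathcal O^j$, and a radius $\epsilon_j$. Order one uses the empirical frequencies and $\epsilon_1=\sqrt{L_1/(2n)}$.

**Higher orders with a known marginal.** For $j\ge2$, put $b_j(x)=\mathbb P\{\mathrm{Bin}(n,f(x))\ge j\}$ and $H=\{x:0<f(x)\le\zeta b_j(x)\}$. Let $J_{x,o}$ indicate that $x$ occurs at least $j$ times and that its first $j$ outcomes spell $o$. Use the inverse-probability estimate

$$\widehat c_o=\sum_{x\in H}\frac{f(x)}{b_j(x)}J_{x,o},\qquad\epsilon_j=P(X\notin H)+\sqrt{2\zeta L_j}+\zeta L_j,\tag{11}$$

where $\zeta\in\{1,1/2,\dots,1/n\}$ minimizes $\epsilon_j$. This choice does not depend on the sample.

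**Higher orders with anonymous inputs.** Order two is omitted. For $j\ge3$, let $V_o$ be the fraction of ordered $j$-tuples of distinct indices whose inputs agree and whose outcomes spell $o$. Let $\widehat F_k$ be the fraction of $k$-tuples of distinct indices whose inputs agree. Put $A_j=(d^j+2)/\delta_j$. For $k\in\{2,j\}$, let $F_k^-$ and $F_k^+$ be the least and greatest $F\in[0,1]$ satisfying

$$(\widehat F_k-F)^2\le A_jv_k(F),\qquad v_k(F)=F\,(F^{1/k}+k/n)^k-F^2.\tag{12}$$

Omit order $j$ if $\widehat F_j=0$. Otherwise $F_j^->0$, and we set

$$\widehat c_o=\frac{V_o}{\widehat F_j},\qquad\epsilon_j=\frac{2\sqrt{A_jv_j(F_j^-)}}{F_j^-}+\sqrt{\Big[1-\frac{(F_2^-)^{j-1}}{F_j^+}\Big]_+}.\tag{13}$$

Collisions favor frequent inputs, and the last term bounds the resulting bias.

**Algorithm 1** Calibration from repeated inputs

1. Compute $\widehat c_o$ and $\epsilon_j$ for every available order.
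2. Let $\mathcal C$ contain the profiles $\mu'$ with $|c_o(\mu')-\widehat c_o|\le\epsilon_j$ for all these orders and words.
3. For any selector and budget, report $\overline R=\sup_{\mu'\in\mathcal C}R(\mu')$, with $\sup\emptyset=0$.

**Theorem 2** (Simultaneous certificate)**.** *In either setting and for every $n$, with probability at least $1-\delta$, we have $R\le\overline R$ for all selectors $a:\mathcal O\to[0,1]$ and all $\Gamma$.*

*Proof idea.* Order $j$ excludes the true profile with probability at most $\delta_j$. The event $\mu\in\mathcal C$ involves neither $a$ nor $\Gamma$, so both may be chosen after seeing the data. See Section A.4.

**The limit of calibration.** Fix $\mu$, $a$, and $\Gamma$, and let the marginal be discrete and depend on $n$. Generate the population by drawing the vectors $\theta(x)$ independently from $\mu$. Probabilities below include this draw, although validity is still required for each population separately.

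Call $v$ the *certifiable limit* if, for every $\varepsilon>0$, some valid certificates satisfy $\mathbb P(\widehat R\le v+\varepsilon)\to1$, while all valid certificates satisfy $\limsup\mathbb P(\widehat R\le v-\varepsilon)\le\delta$. Say that the marginals have *order $m$* if

$$n^{m+1}F_{m+1}\to0\qquad\text{and}\qquad n\,(nf(X))^{m-1}\to\infty\ \text{ in probability}.\tag{14}$$

For the uniform law on $M$ inputs, this means $M^{1-1/m}\ll n\ll M^{1-1/(m+1)}$.

**Theorem 3** (Exact certifiable limits)**.**

*(a) For any known marginals of order $m$, the certifiable limit is $\Psi^{(m)}(\mu)$.*

*(b) For anonymous inputs with uniform marginals of order $m$, it is $\Psi^{(m)}(\mu)$ if $m\ne2$, and $\Psi^{(1)}(\mu)$ if $m=2$.*

*(c) For uniform marginals with $M\to\infty$ and $\liminf\log n/\log M\ge1$, it is $R(\mu)$ in both settings.*

*Algorithm 1 attains each limit without being given $m$ or $\mu$. Its upper bounds also hold for deterministic populations whose profiles converge weakly to $\mu$.*

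*Proof idea.* If no input occurs more than $m$ times, the sample cannot distinguish $\mu$ from the maximizer in Equation (4). With anonymous inputs, all repeated pairs could come from a small subpopulation of frequent inputs, and the remainder could be noiseless. That explanation predicts too many triples, so it fails once triples become common. See Section A.5.

When inputs never repeat, the first envelope is a barrier at every fixed population and every sample size.

**Proposition 3** (Atomless inputs)**.** *If $P_X$ is known and atomless, every valid certificate satisfies $\mathbb P(\widehat R\ge\Psi^{(1)})\ge1-\delta$.*

**Optimal power within a step.** Return to Section 4, with $m\ge2$ and $\nu$ of index greater than $m$. Call the problem *regular* if $0<\bar u<1$ and a $\bar u$-split rule has index $m+2$, with at least one lower and one upper node in $(0,1)$. There is then a unique pair $(h,t)$, with $h(x)=\sum_{j=0}^m\beta_jx^j$, such that

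$$h(x)=0\ \text{ at lower nodes},\qquad h(x)=x-t\ \text{ at upper nodes},\tag{15}$$

and the derivatives also match at nodes in $(0,1)$. Lemma 2 shows that $\beta_m\neq0$. Define

$$\mathcal I=\sum_{k=0}^m\frac{\binom mk}{\int x^k(1-x)^{m-k}d\nu},\qquad\tau=\frac{\lambda|\beta_m|}{(1+\lambda\bar u)\sqrt{\mathcal I}},\qquad N=\frac{p\,n^m}{m!\,M^{m-1}}.\tag{16}$$

**Theorem 4** (Exact local power)**.** *Suppose the problem is regular and the marginals are known, uniform on $M$ inputs, and of order $m$. Let a known set of $pM$ inputs be accepted, with error probabilities drawn independently from $\nu$. Then for each $y>0$,*

$$\sup_{\widehat R\ \mathrm{valid}}\ \mathbb P\Big(\widehat R\le\Psi^{(m)}+\frac{y\tau}{\sqrt N}\Big)\longrightarrow\Phi(y-z_\delta),$$

*where $\Phi$ is the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$.*

*Proof idea.* About $N$ accepted inputs occur $m$ times, and each carries Fisher information $\mathcal I$ about the $m$th moment. The lower moments are learned much faster. The derivative of the envelope in the $m$th moment is $\lambda\beta_m/(1+\lambda\bar u)$, which reduces the problem to testing a normal mean. See Section A.7.

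## 6 Worked Example

Take $p=1$, $\Gamma=2$, and $\eta=0.1(1+\cos\phi)$ with $\phi$ uniform on $[0,\pi]$. Then $q=0.1$ and $I_p=\{1/3\}$. Each rule in Table 1 has a single upper node $x_+$, so Theorem 1 gives $\Psi^{(m)}=(0.1+x_+)/2$.

Table 1: **Envelopes for one population.** Values are rounded evaluations of Theorem 1. The true covariate-shift risk is $0.1+0.15\sin(\pi/3)/\pi\approx0.1413$.

| Order | Lower nodes (weights) | Upper node (weight $1/3$) | $\Psi^{(m)}$ |
|---|---|---|---|
| 1 | 0 (2/3) | .3000 | .2000 |
| 2 | .05 (2/3) | .2000 | .1500 |
| 3 | 0 (.2293), .0850 (.4374) | .1885 | .1442 |
| 4, 5 | .0134 (1/3), .1 (1/3) | .1866 | .1433 |

At order three, $z=10x_+$ solves $4z^3-12z^2+10z-3=0$. The last row is three-point Gauss–Chebyshev quadrature.

**Certifying a target.** Equation (1) rules out full acceptance at target 0.16, whatever the sample size. By Theorem 3, this target becomes certifiable at $n\asymp M^{1/2}$ for a known uniform marginal, and at $n\asymp M^{2/3}$ for anonymous inputs. At order two, $\beta_2=10/3$ and $\mathcal I\approx91.4$, so Theorem 4 applies with $\tau\approx0.523$.

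## 7 Discussion and Conclusion

Under covariate shift, the certifiable selective risk is governed by how often inputs recur. Equation (1) is the exact answer when they never do. Each further multiplicity replaces it by the next envelope, except that pairs alone do not help when the inputs are anonymous.

**Limitations.** The gain requires that the shift preserve the law of the outcome given the input; for joint shifts, Equation (1) is already exact. The quadrature formula assumes binary loss and a score determined by the input, and we give no efficient implementation of Algorithm 1 for general outcomes. The lower bounds in Theorems 3 and 4 concern populations with no learnable structure across inputs. The transition scales $n\asymp M^{1-1/m}$ are not resolved. The test attaining the constant in Theorem 4 is valid for all error probabilities but is tuned to $\nu$. We report no experiments.

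## A Deferred Proofs

### A.1 Continuity and convergence

**Lemma 1.** *If $\theta\sim\mu$ and $\theta'\sim\mu'$ are defined on a common space and have coverages $p,p'>0$, then $|R(\mu)-R(\mu')|\le\Gamma^2\,\mathbb E\|\theta-\theta'\|_1/p$.*

*Proof.* By conditioning on $\theta$ or $\theta'$, both risks are suprema over all admissible weights on the common space. Fix such a weight $w$, and let $r,r'$ be the two ratios. The vector $g=a(\ell-r')$ lies in $[-1,1]^{\mathcal O}$ and satisfies $\mathbb E[w\,\theta'\cdot g]=0$. Hence

$$|r-r'|=\frac{|\mathbb E[w(\theta-\theta')\cdot g]|}{\mathbb E[w\,\theta\cdot a]}\le\frac{\Gamma\,\mathbb E\|\theta-\theta'\|_1}{p/\Gamma}.\qquad\square$$

Thus $R$ is weakly continuous wherever $p>0$. Profiles form a weakly compact set and each $c_o$ is continuous, so the maximum in Equation (4) exists. Passing to convergent subsequences also gives

$$c_o(\mu_n')\to c_o(\mu)\ \text{ for all }o\in\mathcal O^m\quad\Longrightarrow\quad\limsup R(\mu_n')\le\Psi^{(m)}(\mu).\tag{17}$$

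Summing over the last letter recovers the probabilities of shorter words, so $\Psi^{(m)}$ is nonincreasing in $m$. As $m\to\infty$, any limit point of the maximizers has all the moments of $\mu$ and therefore equals $\mu$. Hence $\Psi^{(m)}\to R(\mu)$.

### A.2 Split rules

Let $\mathcal K$ be the cone of moment vectors $c=(c_0,\dots,c_m)$ of finite measures on $[0,1]$. We use two classical facts (Karlin & Studden, 1966, Chapter II; their index is half of ours).

- **(M1)** A nonzero $c\in\mathcal K$ is a boundary point if and only if it has a representing measure of index at most $m$. That representing measure is then the only one.
- **(M2)** If $c$ is interior, then for each endpoint of $[0,1]$ there is a representing measure of index $m+1$ with no mass at that endpoint.

For $c\in\mathcal K$ and $0\le u\le c_0$, let $G(c,u)$ be the maximum of $\int x\,d\nu_1$ over pairs of measures such that $\nu_0+\nu_1$ has moments $c$ and $\nu_1$ has mass $u$. Weak compactness gives attainment, and setting $\nu_1=\xi\nu'$ identifies $G$ with $G_m$. The function $G$ is concave and positively homogeneous. It is 1-Lipschitz in $u$ because each $T_{\nu'}$ is.

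Call $(h,t)$ a *majorant* if $h(x)=\sum_{j=0}^m\beta_jx^j\ge\max\{0,x-t\}$ on $[0,1]$. For any majorant and feasible pair,

$$\beta\cdot c+tu-\int x\,d\nu_1=\int h\,d\nu_0+\int(h-x+t)\,d\nu_1\ge0.\tag{18}$$

**Lemma 2.** *Let $c$ be interior, with $c_0=1$ and $c_1=q$, and let $0<u<1$.*

*(i) A $u$-split rule exists.*

*(ii) Every $u$-split rule attains $G(c,u)$.*

*(iii) If its lower node set $A$ and upper node set $B$ both meet $(0,1)$, then some majorant has $\{h=0\}=A$ and $\{h=x-t\}=B$ in $[0,1]$. The rule is the only measure on $A\cup B$ with moments $c$, and it is the only maximizing law.*

*(iv) If, in addition, its index is $m+2$, then $(h,t)$ is the unique solution of Equation (15), $\beta_m\neq0$, and $G$ is differentiable at $(c,u)$ with gradient $(\beta,t)$.*

*Proof.* (i) Let $(\nu_0,\nu_1)$ be optimal, and note that $G\le\min\{u,q\}$.

If $G=q$, then $\nu_0=(1-u)\delta_0$. When $\nu_1$ has interior moments, use (M2) to replace it by a measure of index $m+1$ that omits 0. Otherwise $\nu_1$ has index at most $m$, and it must omit 0, since $\nu_0+\nu_1$ cannot have index at most $m$. Either way the sum is a split rule. The case $G=u$ is symmetric, with $\nu_1=u\delta_1$.

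Now let $G<\min\{u,q\}$, and take a supergradient $(\beta,t)$ at the interior point $(c,u)$. By homogeneity, $G(c',u')\le\beta\cdot c'+tu'$ everywhere, with equality at $(c,u)$. Applying this to unit point masses with $u'\in\{0,1\}$ shows that $(h,t)$ is a majorant. By Equation (18), $\nu_0$ is carried by $A=\{h=0\}$ and $\nu_1$ by $B=\{h=x-t\}$.

Points of $A$ are at most $t$, and points of $B$ are at least $t$. Since $G<q$, the set $A$ contains a positive point. Since $G<u$, the set $B$ contains a point below 1. Hence $0<t<1$. If $h(t)=0$, both $h$ and $h-x+t$ would have an interior minimum at $t$, giving $h'(t)=0$ and $h'(t)=1$. So $t$ strictly separates $A$ from $B$.

Interior contacts have multiplicity at least two. In particular $h'$ takes the values 0 and 1, so $h''\not\equiv0$ and both sets are finite. Rolle's theorem gives $h''$ at least $(\operatorname{ind}A-2)+(\operatorname{ind}B-2)$ zeros, counted with multiplicity. Since $\deg h''\le m-2$, the law $\nu_0+\nu_1$ is a split rule.

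(ii) and (iii). Take any split rule. If $A=\{0\}$ or $B=\{1\}$, it attains the upper bound $q$ or $u$. Otherwise $x_-=\max A$ and $x_+=\min B$ lie in $(0,1)$. Put $k=\operatorname{ind}A+\operatorname{ind}B-2$, so that $2\le k\le m$.

For $\deg h\le k$, Equation (15) is a linear system of $k+2$ equations in $k+2$ unknowns. In the homogeneous system, $h$ vanishes on $A$ and $h+t$ vanishes on $B$, doubly at interior nodes. Then $h'$ has at least $k$ zeros, which forces $h=0$ and $t=0$. The system therefore has a unique solution.

For this solution, $h''\not\equiv0$ because $h'(x_-)=0$ and $h'(x_+)=1$. It has at least $\operatorname{ind}A-2$ zeros in $[0,x_-]$ and at least $\operatorname{ind}B-2$ in $[x_+,1]$. These total $k-2$, so $\deg h=k$ and $h''$ has no other zeros. Thus $h''>0$ on $(x_-,x_+)$. Strict convexity gives $h>0$ on $(x_-,x_+]$ and $h>x-t$ on $[x_-,x_+)$. In particular, $x_-<t<x_+$.

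An additional zero of $h$ in $[0,x_-]$, or a higher multiplicity, would give $h''$ an additional zero. So $h$ vanishes there only on $A$, and its interior zeros are exactly double. It is therefore nonnegative on $[0,x_-]$. The same reasoning applies to $h-x+t$ on $[x_+,1]$. Hence $(h,t)$ is a majorant with the stated contact sets.

The rule gives equality in Equation (18), so it is optimal, and every optimal law is carried by $A\cup B$. This set has at most $k\le m$ points. The moments determine the weights on it through a Vandermonde system.

(iv) Here $k=m$, so $\beta_m\ne0$. As in (i), every supergradient is a majorant touching at the nodes of the rule, and so it solves Equation (15). The supergradient is therefore unique, which implies differentiability (Rockafellar, 1970, Theorem 25.1). □

### A.3 Exact binary risk

*Proof of Theorem 1 and Proposition 2.* Call a profile *binned* if $\theta$ almost surely charges a single score bin. For $m\ge2$, every competitor in Equation (4) is binned, because words containing two different bins have probability zero. For $m=1$, the maximizer $\mu^\circ$ is binned.

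The polynomials $x^k(1-x)^{m-k}$ span all polynomials of degree at most $m$. A binned profile is therefore a competitor exactly when it has bin masses $\pi_s$ and the correct first $m$ moments of $\eta$ in each bin.

Write $w=(1+\lambda\xi)/\Gamma$ with $0\le\xi\le1$, and set $u_s=\mathbb E[\xi\mid S=s]$. Normalization becomes $\sum_s\pi_su_s=\kappa$. Given $u$, the denominator of the risk is fixed, and $\mathbb E[\xi\eta\mid S=s]\le G_{m,s}(u_s)$. Equality holds in all bins at once if the law of $\eta$ and the function $\xi$ are chosen optimally in each bin. This proves Equation (10).

With one accepted and one rejected bin, $pu+(1-p)u'=\kappa$ is solvable with $u'\in[0,1]$ exactly when $u\in I_p$. This gives Equation (6). The statements about $G_m$ follow from (M1) and Lemma 2. □

*Proof of Proposition 1.* Since $G_m$ is concave, the superlevel sets of $r_m$ are intervals. Its maximum over $I_p$ is thus attained at the point nearest to $u^*$, which is $\bar u$.

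The preceding proof also expresses $R$ by Equation (6) with $T_\nu$ in place of $G_m$. If $\nu$ is atomless, this ratio equals $q$ at $u\in\{0,1\}$ and exceeds $q$ at $\kappa\in I_p$. So it is maximized at some $u\in(0,1)$, where $T_\nu(u)<\min\{u,q\}$. Either $G_m(u)=\min\{u,q\}$, or Lemma 2(iii) shows that the only maximizing law has finite support. In both cases $G_m(u)>T_\nu(u)$. □

*Proof of Corollary 1.* The Bernoulli law gives $G_1(u)=\min\{u,q\}$, so $u^*=q$. The three cases of Equation (8) then yield

$$\frac{\Gamma^2q}{\Gamma^2q+1-q},\qquad\frac{pq+\Gamma-1}{p+\Gamma-1},\qquad\frac{\Gamma pq}{\Gamma p-\Gamma+1},$$

which are the values of Equation (1) in the same cases.

For $m=2$, Cauchy–Schwarz gives $\operatorname{Cov}(\xi,\eta)\le\sigma\sqrt{u(1-u)}$, so the minimum in Equation (9) is an upper bound. It is attained if $G_2(u)=\min\{u,q\}$ or $\sigma=0$. In the remaining case, $\nu$ has index greater than two, and the split rule has an interior node on each side. Its index is at most four, so it has just these two nodes. The upper one is $q+\sigma\sqrt{(1-u)/u}$, which gives the third term.

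Put $u_-=\sigma^2/(\sigma^2+(1-q)^2)$ and $u_+=q^2/(q^2+\sigma^2)$. On $[0,u_-]$, we have $G_2=u$ and $r_2$ increases. On $[u_+,1]$, we have $G_2=q$ and $r_2$ decreases. In between,

$$r_2(u)=q+\frac{\lambda\sigma\sqrt{u(1-u)}}{1+\lambda u}.$$

This is constant if $\sigma=0$. Otherwise its derivative has the sign of $1-(\Gamma^2+1)u$. The formula for $u^*$ follows, and substitution gives the last claim. □

### A.4 Validity of the certificate

*Proof of Theorem 2.* Since $\sum_j\delta_j\le\delta$, it suffices to show that order $j$ excludes $\mu$ with probability at most $\delta_j$. For $j=1$ this is Hoeffding's inequality and a union bound.

**Known marginal.** The set $H$ is finite, since $b_j\le(nf)^j$ forces $f^{j-1}\ge n^{-j}$ on it. Give each $x\in H$ an independent string of i.i.d. outcomes with law $\theta(x)$, to be read at its successive occurrences. Given the strings, $Y_x=f(x)J_{x,o}/b_j(x)$ is a nondecreasing function of the count of $x$.

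Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). In particular, for nonnegative functions of distinct counts that are all nondecreasing or all nonincreasing, the mean of the product is at most the product of the means. Averaging over the independent strings gives $\mathbb Ee^{z\sum Y_x}\le\prod\mathbb Ee^{zY_x}$ for all real $z$. Bernstein's inequality therefore applies as for independent summands.

Here $0\le Y_x\le\zeta$ and $\sum\mathbb EY_x^2\le\zeta$, so for every $L>0$,

$$\mathbb P\big(|\widehat c_o-\mathbb E\widehat c_o|>\sqrt{2\zeta L}+\zeta L\big)\le2e^{-L}.$$

The mean $\mathbb E\widehat c_o=\sum_{x\in H}f(x)\prod_i\theta_{o_i}(x)$ is within $P(X\notin H)$ of $c_o(\mu)$. Take $L=L_j$ and sum over the $d^j$ words.

**Anonymous inputs.** If $F_j=0$, the order is almost surely omitted, so assume $F_j>0$. Two independent random $j$-tuples of distinct indices share exactly $k$ indices with probability at most $\binom jk(j/n)^k$. If $k=0$, their indicators are independent. If $k\ge1$, the product of their indicators has mean at most $F_{2j-k}\le F_j^{2-k/j}$. Therefore

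$$\operatorname{Var}V_o\le\sum_{k=1}^j\binom jk(j/n)^kF_j^{2-k/j}=v_j(F_j).\tag{19}$$

The same argument gives $\operatorname{Var}\widehat F_k\le v_k(F_k)$.

By Chebyshev's inequality, outside an event of probability $\delta_j$, each of the $d^j+2$ statistics $V_o,\widehat F_j,\widehat F_2$ has squared deviation at most $A_j$ times its variance bound. Then $F_k\in[F_k^-,F_k^+]$ for $k\in\{2,j\}$. Since $V_o\le\widehat F_j$ and $v_j(F)/F^2$ decreases in $F$,

$$\Big|\frac{V_o}{\widehat F_j}-\frac{\mathbb EV_o}{F_j}\Big|\le\frac{|V_o-\mathbb EV_o|+|\widehat F_j-F_j|}{F_j}\le\frac{2\sqrt{A_jv_j(F_j^-)}}{F_j^-}.$$

The ratio $\mathbb EV_o/F_j$ is the probability of the word $o$ when the input has density $f^{j-1}/F_j$ with respect to $P_X$. The Hellinger affinity of this tilted law with $P_X$ is

$$\rho=\frac{\mathbb Ef(X)^{(j-1)/2}}{\sqrt{F_j}}\ge\frac{F_2^{(j-1)/2}}{\sqrt{F_j}}.$$

This is Jensen's inequality, and it is where $j\ge3$ is needed. Total variation is at most $\sqrt{1-\rho^2}$, which is bounded by the last term of Equation (13). □

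### A.5 Certifiable limits

*Proof of Theorem 3.* In every case $\max_xf(x)\to0$. Integrals of bounded functions against the realized profile $\mu_n=\sum_xf(x)\delta_{\theta(x)}$ have variance $O(F_2)$, so $\mu_n\to\mu$ weakly in probability.

**Upper bounds.** By Equation (17), it suffices to show that $\epsilon_m\to0$ and $\widehat c_o-c_o(\mu_n)\to0$ in probability for $o\in\mathcal O^m$. This is immediate for $m=1$. The arguments for larger $m$ are uniform in $\theta(\cdot)$ and do not use the first condition in Equation (14).

For a known marginal, $b_m\ge e^{-1}m^{-m}\min\{1,nf\}^m$. To see this, reduce by monotonicity to $f\le1/n$, and keep only the probability of exactly $m$ occurrences. Thus $f(X)/b_m(X)\to0$ in probability, and $P(X\notin H)\to0$ for each fixed $\zeta$. Consequently the minimized radius tends to zero, and so does the minimizing $\zeta$. The Bernstein bound in Section A.4 gives consistency.

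For anonymous uniform inputs and $m\ge3$, we have $F_k=M^{1-k}$, $\mathbb EV_o/F_m=c_o(\mu_n)$, and $n^kF_k\to\infty$ for $k\in\{2,m\}$. Hence $v_k(F_k)/F_k^2\to0$. This gives consistency of $\widehat c_o$ and $\widehat F_k/F_k\to1$. With $z=n^kF$ and $\widehat z=n^k\widehat F_k$, Equation (12) implies

$$(\widehat z-z)^2\le C(1+z)^{2-1/k}$$

for a constant $C$. Since $\widehat z\to\infty$, it follows that $F_k^\pm/F_k\to1$. As $F_2^{m-1}=F_m$, both terms of the radius vanish.

These bounds cover (a) and (b), with order one used in the exceptional case. In (c) they hold for every fixed $m\ge3$, and $\Psi^{(m)}\to R(\mu)$.

**Lower bounds by matching words.** Let $\mu'$ attain $\Psi^{(m)}(\mu)$, and generate a second population from $\mu'$ with the same marginal. Given any sequence of inputs in which none occurs more than $m$ times, the outcomes have the same law in both models. The laws of the data are therefore within $\binom n{m+1}F_{m+1}\to0$ in total variation.

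In the second model, the realized risk converges in probability to $\Psi^{(m)}(\mu)$ by Lemma 1. Validity for each realized population gives $\mathbb P(\widehat R\le\Psi^{(m)}-\varepsilon)\le\delta+o(1)$ in that model, and hence in the first. This proves the lower bounds in (a), and in (b) for $m\ne2$. In (c), the lower bound follows from validity and $R(\mu_n)\to R(\mu)$.

**The missing second step.** Suppose $n^3/M^2\to0$. Fix $\gamma\in(0,1)$, and put $M'=\lceil\gamma^2M\rceil$ and $\gamma_n=\sqrt{M'/M}$. Construct a second population with $M'$ atoms, each of mass $\gamma_n/M'$, whose vectors $\theta$ are drawn independently from $\mu$. Give the remaining mass an atomless marginal and profile $\mu^\circ$.

Both populations have $F_2=1/M$ and $F_3=O(M^{-2})$. In both, the probability that some input occurs three times tends to zero.

Let $W$ count pairs of indices with equal inputs. Its mean is $\Lambda=\binom n2/M$ in both models. We use Theorem 1 of Arratia et al. (1989): if each indicator $Z_i$ is independent of the family outside a neighborhood $B_i\ni i$, then their sum, of mean $\Lambda$, is within

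$$\frac1\Lambda\sum_i\Big(\sum_{j\in B_i}\mathbb EZ_i\,\mathbb EZ_j+\sum_{j\in B_i\setminus\{i\}}\mathbb EZ_iZ_j\Big)$$

of $\mathrm{Poisson}(\Lambda)$ in total variation. Taking pairs that share an index as neighbors gives the bound $2n(F_2+F_3/F_2)=O(n/M)\to0$. The two laws of $W$ therefore have vanishing total variation distance.

Given $W$ and the absence of triples, exchangeability makes the coincidence pattern a uniform choice of $W$ disjoint pairs. Its blocks have independent outcomes. A pair comes from an atom and has the two-letter law of $\mu$. A singleton has the one-letter law of $\mu$, whichever part it comes from. The laws of the anonymous data in the two models are thus within $o(1)$ in total variation.

The second profile converges to $\gamma\mu+(1-\gamma)\mu^\circ$. By Lemma 1, the risk of this mixture exceeds $\Psi^{(1)}-\varepsilon/2$ when $\gamma$ is small. Validity now gives the lower bound as before. □

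### A.6 Atomless inputs

*Proof of Proposition 3.* Partition the inputs into finitely many cells $B$, each of mass at most $\gamma$, on which $\theta$ is within $\gamma$ in $\ell_1$ of a probability vector $\theta_B$. Draw one outcome from each $\theta_B$, independently, and assign it to the whole cell.

The sampled inputs lie in distinct cells except with probability $n^2\gamma$. A sample from this random noiseless population is therefore within $(n^2+n)\gamma$ of a sample from $P$ in total variation. Each outcome probability of the random population has bias and variance at most $\gamma$. By Lemma 1, its risk converges in probability to $R(\mu^\circ)=\Psi^{(1)}$ as $\gamma\to0$. Validity gives $\mathbb P(\widehat R\le\Psi^{(1)}-\varepsilon)\le\delta$ under $P$ for every $\varepsilon>0$. Let $\varepsilon\downarrow0$. □

### A.7 Exact local power

*Proof of Theorem 4.* Let $c$ be the moment vector of $\nu$, and let $\psi(c')$ be the envelope for moments $c'$ with $c_0'=1$. Write $r=\psi(c)$ and $\alpha_n=r+y\tau/\sqrt N$.

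**Differentiating the envelope.** Put $D(c')=c_1'-c_1+\lambda\beta\cdot(c'-c)$. The function $q+\lambda G(c,u)-r(1+\lambda u)$ attains its maximum over $I_p$, namely zero, at $\bar u$. By Lemma 2(iv), its derivative there is $\lambda(t-r)$. Hence $(t-r)(u-\bar u)\le0$ on $I_p$. Combining this with Equation (18) gives

$$c_1'+\lambda G(c',u)-r(1+\lambda u)\le D(c'),\qquad u\in I_p.\tag{20}$$

At $c'=c$, equality forces the optimal pair to be carried by $A$ and $B$, so $u=\bar u$ by Lemma 2(iii). Thus $\bar u$ is the only maximizer.

As $c'\to c$, concavity and the Lipschitz bound in $u$ give $G(c',\cdot)\to G(c,\cdot)$ uniformly. Maximizers $u'$ for $c'$ therefore tend to $\bar u$. Equation (20) gives $\psi(c')-r\le D(c')/(1+\lambda u')$. Evaluating at $\bar u$ and using differentiability of $G$ gives a matching lower bound. Hence

$$\psi(c')=r+\frac{D(c')}{1+\lambda\bar u}+o(\|c'-c\|).\tag{21}$$

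**The repeated inputs.** Put $N_j=pM(n/M)^j/j!$, so that $N=N_m$. Equation (14) implies $N\to\infty$, $N_{m-1}/N\to\infty$, and $N=o(M^{1/(m+1)})$. In particular $N^2/M\to0$.

For $j\le m$, the number of accepted inputs seen at least $j$ times has mean $(1+o(1))N_j$. By negative association its variance is at most its mean. Given their number, these inputs form a uniform subset of the accepted set. Record the first $j$ losses of each. Two facts follow, uniformly over populations:

1. The frequencies of the words of length $m-1$ estimate their probabilities with error $O_P(N_{m-1}^{-1/2})$, because sampling without replacement gives nonpositive covariances. They yield estimates of the first $m-1$ moments with the same error.
2. Given their number, the words of length $m$, taken in random order, are within $o_P(1)$ in total variation of an i.i.d. sample, because $N^2/M\to0$.

For a binary word $o$ of length $m$ with $k$ errors, put $p_o=\int x^k(1-x)^{m-k}d\nu>0$ and $g(o)=\operatorname{sgn}(\beta_m)(-1)^{m-k}/p_o$. Under $\nu$, this score has mean zero and variance $\mathcal I$. Under moments $c'$, its mean is

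$$\operatorname{sgn}(\beta_m)\,\mathcal I\,(c_m'-c_m)+O\big(\max_{j<m}|c_j'-c_j|\big).$$

Let $Z$ be the sum of $g$ over the recorded words, divided by $\sqrt{N\mathcal I}$. Put $y'=\operatorname{sgn}(\beta_m)\sqrt{N\mathcal I}\,(c_m'-c_m)$.

Suppose the lower moments of $c'$ are within $o(N^{-1/2})$ of those of $c$. If $|y'|\to\infty$, then $|Z|\to\infty$ in probability, since $g$ is bounded. If $y'$ is bounded, the central limit theorem and Equation (21) give

$$Z-y'\Rightarrow\mathcal N(0,1),\qquad\psi(c')=r+\frac{(y'+o(1))\,\tau}{\sqrt N}.\tag{22}$$

**No certificate has greater power.** Change only $c_m$, so that $y'=y+\varepsilon$ with $\varepsilon>0$. This is feasible for large $n$ because $c$ is interior. Draw the error probabilities independently from a law attaining $\psi(c')$.

The empirical law of these $pM$ draws is within $O_P(M^{-1/2})$ of their common law in Wasserstein-1 distance. By Lemma 1 and Equation (22), the realized risk exceeds $\alpha_n$ with probability tending to one. In this model, a valid certificate is thus at most $\alpha_n$ with probability at most $\delta+o(1)$.

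With probability tending to one, no input occurs $m+1$ times. On that event, the likelihood ratio of this model to the original is the product of $1+y'g(o)/\sqrt{N\mathcal I}$ over the recorded words. Under either model its logarithm is $y'Z-y'^2/2+o_P(1)$. Moreover, $Z$ converges to $\mathcal N(0,1)$ under the original model and to $\mathcal N(y',1)$ under the perturbed one. The Neyman–Pearson lemma bounds the power by $\Phi(y+\varepsilon-z_\delta)+o(1)$. Let $\varepsilon\downarrow0$.

**A certificate attains this power.** Fix $\varepsilon>0$ and a large constant $C$. Choose $\rho_n$ with $N_{m-1}^{-1/2}\ll\rho_n\ll N^{-1/2}$. Report $\alpha_n$ if the estimated first $m-1$ moments are within $\rho_n$ of those of $\nu$ and

$$-C\le Z\le y-z_\delta-\varepsilon.$$

Otherwise report 1. Under the original model, the realized moments are within $O_P(M^{-1/2})$ of $c$. The power therefore tends to $\Phi(y-z_\delta-\varepsilon)-\Phi(-C)$.

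To check validity, take any sequence of populations with risk above $\alpha_n$, and let $c'$ denote their moments. Every subsequence has a further subsequence of one of three kinds.

- The quantity $\sqrt N\max_{j<m}|c_j'-c_j|$ stays away from zero. Then the moment check fails with probability tending to one.
- That quantity tends to zero and $|y'|\to\infty$. Then the check on $Z$ fails with probability tending to one.
- That quantity tends to zero and $y'$ converges. Since $\psi(c')\ge R>\alpha_n$, Equation (22) shows that the limit is at least $y$. The probability of reporting $\alpha_n$ is then at most $\Phi(-z_\delta-\varepsilon)+o(1)$.

The worst-case error probability thus has limit superior strictly below $\delta$, so the certificate is valid for all large $n$. Letting $\varepsilon\downarrow0$ and $C\to\infty$ completes the proof. □
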